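# The Error Floor of Stable 1-Bit Compressed Sensing with Linear Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained 1-bit compressed sensing observes a signal $x\in\mathbb R^n$ through $m$ signs, $\operatorname{sign}(Ax)$, and $l$ linear measurements, $Bx$. We study guarantees that recover the direction of every signal with $l_1$-error at most $C$ times its best $k$-term approximation error plus a floor $\delta$. All measurements are nonadaptive and noiseless. Put $\Lambda=(n/k)^{k/l}$. For fixed $C\ge44$, $k\ge4$, $48k\le l\le c\,k\ln(n/k)$ with $c=c(C)$, and $0<\delta\le\Lambda^{-1/8}$, we prove that the least number of signs is $k\Lambda^{\Theta(1)}\ln(1/\delta)$, up to a factor $O(\ln^2n)$. In this range of $l$, the optimal floor is therefore never zero but decays exponentially in $m$, whereas signs alone give only polynomial decay. The upper bound is attained by solving two linear programs. The lower bound holds for all matrices and all decoders. It rests on a covering theorem for planks, which is a real analogue of Jamison's theorem.

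## 1. Introduction

In compressed sensing (CS), a signal $x\in\mathbb R^n$ is reconstructed from $l$ linear measurements $b=Bx$, typically by solving
$$\min\|z\|_1\quad\text{s.t. }Bz=b.\tag{1}$$
For a suitable $B$ with $l$ of order $k\ln(en/k)$, the $l_1$-error of (1) is at most a constant multiple of the best $k$-term approximation error $\sigma_k(x)_1$, for every $x$. No decoder achieves this with a smaller order of measurements [1–3].

In 1-bit CS [4], the data are $m$ signs $y=\operatorname{sign}(Ax)$. Here the worst-case Euclidean error in the direction of a $k$-sparse signal is at least of order $k/m$ for large $m$ [5], and this rate is attained up to logarithmic factors [5, 6]. Chen and Maleki [7] recently proved an instance optimal bound for Gaussian $A$. It consists of an approximation term and a floor of order $k/m$, both up to logarithmic factors. Faster decay is known when the quantizer uses feedback, through adaptive thresholds [8] or noise shaping [9].

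Lian, Zhou, Tang, and Sun [10] considered a model with both kinds of data:
$$\operatorname{sign}(Ax)=y,\qquad\|b-Bx\|_2\le\epsilon,\tag{2}$$
where $A\in\mathbb R^{m\times n}$ and $B\in\mathbb R^{l\times n}$. Algorithms for related mixed models appear in [11, 12]. Under a restricted weak range space property, the error in the direction of $x$ is bounded in [10] in terms of a Robinson constant. Besides $\sigma_k(x)_1$, that bound contains a residual $\|Ax-\alpha y\|_1$, with $\alpha>0$ a margin, which in general stays positive on sparse signals.

This raises a question. If $B$ has too few rows to be stable by itself, is an additive term unavoidable, and how fast can signs reduce it? We take $\epsilon=0$, impose no rank condition, and write $\bar x=x/\|x\|_1$.

**Definition 1** (stability with a floor). Let $C\ge1$ and $\delta\ge0$. The pair $(A,B)$ is $(k,C,\delta)$-stable if some map $\Delta$ satisfies
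$$\|\bar x-\Delta(\operatorname{sign}(Ax),Bx)\|_1\le C\sigma_k(\bar x)_1+\delta\qquad\text{for all }x\ne0.\tag{3}$$

In every norm, nonzero vectors satisfy
$$\left\|\frac{x}{\|x\|}-\frac{z}{\|z\|}\right\|\le\frac{2\|x-z\|}{\|x\|}.\tag{4}$$
Hence (3) bounds the Euclidean direction error used in [10] by $2(C\sigma_k(x)_1+\delta\|x\|_1)/\|x\|_2$.

The answer is governed by the quantity
$$\Lambda=(n/k)^{k/l}.$$
Fix $C\ge44$. Let $k\ge4$, $48k\le l\le c_1k\ln(n/k)$, and $0<\delta\le\Lambda^{-1/8}$. We show that the least $m$ for which a $(k,C,\delta)$-stable pair exists satisfies
$$\frac{c_1k}{\ln k}\,\Lambda^{1/16}\ln\frac1\delta\;\le\;m\;\le\;C_1\,l\,\Lambda^{448}\ln\frac l\delta,\tag{5}$$
where $c_1,C_1>0$ depend only on $C$. The exponents have not been optimized.

The upper bound needs only $l\ge48k$ and $0<\delta<1$. Thus, for each fixed $\gamma>0$, it is enough to take $O(k)$ linear measurements and $O(k(n/k)^\gamma\ln(2k/\delta))$ signs. Neither kind of data gives such a guarantee alone, since the first would need $l$ of order $k\ln(n/k)$ and the second would need $m$ to grow like $1/\delta$. To our knowledge, no published result gives either bound in (5).

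The lower bound is proved for each individual $B$, and in that form it is sharp up to logarithmic factors as $\delta\to0$. Its main ingredient is Theorem 1, on covering a spherical shell by planks that are thin relative to their distance from the origin.

We use the following notation. The sign function takes values in $\{1,-1,0\}$ and acts componentwise. For an index set $S$, the vector $x_S$ agrees with $x$ on $S$ and vanishes on its complement $S^c$. Thus $\sigma_k(x)_1=\min_{|S|\le k}\|x_{S^c}\|_1$. We write $t_+=\max\{t,0\}$, $e_i$ for the coordinate vectors, and $\mathbf 1$ for a vector of ones. In the lemmas and theorems, the constants implied by $O(\cdot)$ are absolute.

## 2. Reformulation as a Covering Problem

The following quantity measures how close the null space of $B$ comes to the sparse vectors.

**Definition 2.** For $2\le k\le n$, let
$$\theta_k(B)=\min\{\sigma_{\lfloor k/2\rfloor}(h)_1:\ Bh=0,\ \|h\|_1=1\},$$
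with $\theta_k(B)=1$ if $B$ is injective.

For $0<\lambda\le1/2$, a *$\lambda$-plank* is a set of the form
$$\{\xi:\ |g^T\xi-1|\le\lambda\}.$$
The linear measurements cannot detect a displacement along a null vector. The signs must therefore detect it, whichever sparse vector is added to the signal. This is a covering condition.

**Lemma 1.** Let $2\le k\le n$, let $(A,B)$ be $(k,C,\delta)$-stable, and let $\lambda>0$ satisfy $6C\theta_k(B)\le\lambda\le1/2$. Then at most $m$ $\lambda$-planks cover the set
$$\{\xi\in\mathbb R^{\lfloor k/2\rfloor}:\ \|\xi\|_1\ge6,\ 5\delta\|\xi\|_1\le\lambda\}.\tag{6}$$

*Proof.* Put $r=\lfloor k/2\rfloor$ and $\theta=\theta_k(B)\le1/12$. Choose $h$ and $S$ with
$$Bh=0,\qquad\|h\|_1=1,\qquad|S|=r,\qquad\|h_{S^c}\|_1=\theta.$$
Identify $\mathbb R^r$ with the vectors supported on a set $T$ of size $r$ disjoint from $S$. To each row $a_i^T$ of $A$ with $a_i^Th\ne0$, attach the $\lambda$-plank defined by
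$$g_i=-\frac{(a_i)_T}{a_i^Th}.\tag{7}$$

Suppose that a point $\xi$ of (6) lies in none of these planks, and put $x^\pm=\xi+(1\pm\lambda)h$. Every row satisfies either $a_i^Th=0$ or $|a_i^T(\xi+h)|>\lambda|a_i^Th|$. Hence $\operatorname{sign}(Ax^+)=\operatorname{sign}(Ax^-)$. Since also $Bx^+=Bx^-$, (3) gives
$$\|\bar x^+-\bar x^-\|_1\le C\sigma_k(\bar x^+)_1+C\sigma_k(\bar x^-)_1+2\delta.\tag{8}$$

Let $\rho=\|\xi\|_1\ge6$ and $\nu_\pm=\|x^\pm\|_1$. Then $3\rho/4\le\nu_\pm\le5\rho/4$ and $\nu_+\le\nu_-+2\lambda$. The coordinates in $S$ show that
$$\|\bar x^+-\bar x^-\|_1\ge\frac34\left(\frac{1+\lambda}{\nu_+}-\frac{1-\lambda}{\nu_-}\right)\ge\frac34\cdot\frac{2\lambda(\nu_--1)}{\nu_+\nu_-}\ge\frac{9\lambda}{10\rho}.$$
Moreover, $\sigma_k(x^\pm)_1\le(1\pm\lambda)\theta$, because $|S\cup T|\le k$. Multiplying (8) by $\rho$ yields
$$\frac{9}{10}\lambda\le\frac83C\theta+2\delta\rho\le\left(\frac49+\frac25\right)\lambda,$$
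a contradiction. ∎

It follows that the floor cannot be removed, and that a small floor requires a large dynamic range in $A$.

**Corollary 1.** Let $2\le k\le n$, and let $(A,B)$ be $(k,C,\delta)$-stable with $C\theta_k(B)\le1/12$. Suppose that the nonzero entries within each row of $A$ differ in magnitude by a factor of at most $H\ge1$. Then $\delta>1/(60H)$. In particular, $\delta>0$ for every $A$.

*Proof.* Take $\lambda=1/2$ and $\xi=6He_t$ with $t\in T$ in the preceding proof. By (7), each $g_i^T\xi$ is zero or has magnitude at least $6$. Thus $\xi$ is not covered, so it is not in (6). ∎

We next count the planks. To cover the shell $1\le\|\xi\|_2\le R$ in $\mathbb R^j$, a single ray already requires a number of order $\lambda^{-1}\ln R$. In the other direction, $2j\lceil\ln(R\sqrt j)/(2\lambda)\rceil$ planks orthogonal to the coordinate axes suffice. The next theorem shows that the factor $j$ is needed, up to a logarithm.

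The finite field counterpart is due to Jamison [13] and Brouwer and Schrijver [14]: covering $\mathbb F_q^j\setminus\{0\}$ by affine hyperplanes that miss the origin takes $j(q-1)$ hyperplanes. Our proof uses different tools. Step 1 is a regularized form of the normalization of Tyler [15] and Forster [16], and Step 2 is a variational form of Bang's lemma [17]. Combining Bang's lemma with an extremal linear transformation goes back to Ball [18].

**Theorem 1.** Let $0<\lambda\le1/2$ and $R>6$. If $m$ $\lambda$-planks cover $\{\xi\in\mathbb R^j:1\le\|\xi\|_2\le R\}$, then
$$m\ge\frac{j\ln(R/6)}{800\,\lambda\ln(200j)}.\tag{9}$$

*Proof.* Let $g_1,\dots,g_m$ define the planks. We may assume that they are nonzero, since $g=0$ gives an empty plank. Suppose that (9) fails. We construct an uncovered point in four steps.

*Step 1. Choosing a scale and a Euclidean structure.* Put $\gamma=800\lambda$, and for $s>0$ let
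$$\omega(s)=\min\{9s,\,1,\,\sqrt{j/s}\},\qquad\psi(s)=\int_0^s\frac{\omega(t)}{t}\,dt.$$
Then $\psi$ is continuously differentiable and $0\le\psi\le3+\ln(9j)\le\ln(200j)$. Consider
$$F(\rho,\Sigma)=\ln\det\Sigma-\operatorname{tr}\Sigma+j\ln\rho-\gamma\sum_{i=1}^m\psi(\rho^2g_i^T\Sigma g_i)$$
for $3\le\rho\le R/2$ and symmetric positive definite $\Sigma$. The first two terms sum to at most $-j$, and their sum tends to $-\infty$ when an eigenvalue of $\Sigma$ tends to $0$ or $\infty$. Hence $F$ has a maximizer $(\rho,\Sigma)$. Since (9) fails,
$$F(R/2,I)\ge-j+j\ln(R/2)-\gamma m\ln(200j)>-j+j\ln3.$$
Therefore $\rho>3$.

Put $p_i=\rho\Sigma^{1/2}g_i$, $s_i=\|p_i\|_2^2$, and $\omega_i=\omega(s_i)$. At the maximizer, the derivative in $\Sigma$ vanishes and the derivative in $\rho$ is nonnegative. After multiplying the first condition by $\Sigma^{1/2}$ on both sides, we obtain
$$\Sigma+\gamma\sum_i\frac{\omega_i}{s_i}p_ip_i^T=I,\qquad\gamma\sum_i\omega_i\le\frac j2.\tag{10}$$
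Thus $\Sigma\preceq I$ and, on taking traces, $\operatorname{tr}\Sigma\ge j/2$. Choose a unit vector $\zeta_0$ with $\|\Sigma^{1/2}\zeta_0\|_2\ge1/\sqrt2$.

*Step 2. Avoiding the nearby planks.* Let $I_0=\{i:s_i\ge1/9\}$ and $t_i=8\lambda/s_i$. Let $\zeta$ be a global minimizer of the coercive function
$$\Phi(z)=\frac12\|z-\zeta_0\|_2^2-\sum_{i\in I_0}t_i(p_i^Tz-1)_+.$$
Fix $i\in I_0$. All terms of $\Phi$ other than the quadratic one are concave. Also, $(a+d)_++(a-d)_+-2a_+\ge d-|a|$ for $d\ge0$. Consequently,
$$0\le\Phi\left(\zeta+\frac{t_i}2p_i\right)+\Phi\left(\zeta-\frac{t_i}2p_i\right)-2\Phi(\zeta)\le\frac{t_i^2s_i}{4}-t_i\left(\frac{t_is_i}{2}-|p_i^T\zeta-1|\right).$$
This gives
$$|p_i^T\zeta-1|\ge\frac{t_is_i}{4}=2\lambda\qquad(i\in I_0).\tag{11}$$

*Step 3. Estimating $d=\|\zeta-\zeta_0\|_2$.* For $i\in I_0$ and every real $\tau$,
$$(\tau-1)_+\le\omega_i\left(\tau^2+\frac{s_i}{j}\right).$$
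Indeed, $\omega_i=1$ if $s_i\le j$. If $s_i>j$, the right side equals $\omega_i\tau^2+1/\omega_i\ge2|\tau|$. Since $\Phi(\zeta)\le\Phi(\zeta_0)\le0$, it follows from (10) that
$$\frac{d^2}{2}\le8\lambda\sum_{i\in I_0}\omega_i\left(\frac{(p_i^T\zeta)^2}{s_i}+\frac1j\right)\le\frac{\|\zeta\|_2^2+1/2}{100}\le\frac{2d^2+5/2}{100}.$$
Hence $d<1/4$.

*Step 4. Returning to the shell.* Put $\xi=\rho\Sigma^{1/2}\zeta$, so that $g_i^T\xi=p_i^T\zeta$. If $i\notin I_0$, then $|p_i^T\zeta|<5/12<1-\lambda$. Together with (11), this shows that $\xi$ lies in no plank. However,
$$1<\rho\left(\frac1{\sqrt2}-\frac14\right)\le\|\xi\|_2\le\frac54\rho<R,$$
which contradicts the covering assumption. ∎

## 3. Stability Analysis

We begin with the necessary condition. It uses Kashin's theorem [19]: there is an absolute constant $c_0\in(0,1]$ such that every $\mathbb R^r$ has a subspace $E$ of dimension at least $r/2$ on which
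$$c_0\sqrt r\,\|\xi\|_2\le\|\xi\|_1\le\sqrt r\,\|\xi\|_2.\tag{12}$$

**Theorem 2.** There is an absolute constant $c>0$ with the following property. Let $2\le k\le n$, and let $(A,B)$ be $(k,C,\delta)$-stable with $\delta>0$. If $\theta\ge\theta_k(B)$ and $C\theta+\delta\le c$, then
$$m\ge\frac{ck}{\ln k}\cdot\frac{\ln(2+C\theta/\delta)}{C\theta+\delta}.\tag{13}$$

*Proof.* Put $r=\lfloor k/2\rfloor$ and $\lambda=360(C\theta+\delta)/c_0$. For small $c$, we have $6C\theta_k(B)\le\lambda\le1/2$. Take $E$ as in (12). Its dimension $j$ satisfies $k/6\le j\le k$. By Lemma 1, at most $m$ $\lambda$-planks cover
$$\left\{\xi\in E:\ \frac{6}{c_0}\le\sqrt r\,\|\xi\|_2\le\frac{\lambda}{5\delta}\right\}.$$
A $\lambda$-plank remains a $\lambda$-plank under intersection with $E$ and under dilation. The ratio of the radii of this shell is $R=12(1+C\theta/\delta)$, so Theorem 1 gives (13). ∎

For $\delta\ge C\theta$, the right side of (13) has the usual 1-bit order $k/\delta$, apart from the factor $\ln k$. For smaller $\delta$, it grows logarithmically in $1/\delta$. To express it in terms of $l$, we use the packing argument of [2].

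**Lemma 2.** If $4\le k\le n$ and $l\ge1$, then $\theta_k(B)\le6\Lambda^{-1/16}$ for every $B\in\mathbb R^{l\times n}$.

*Proof.* Put $L=\Lambda^{1/16}$. We may assume $L>6$. Let $p=\lfloor k/4\rfloor\ge k/8$. By [3, Lemma 10.12], there are at least $(n/4p)^{p/2}\ge L^l$ subsets of $\{1,\dots,n\}$ of size $p$ whose pairwise intersections have size less than $p/2$. Their indicator vectors, divided by $p$, have $l_1$-norm $1$ and pairwise $l_1$-distances greater than $1$.

Let $d$ be the least distance between two of these vectors in the quotient space $l_1^n/\ker B$, which has dimension at most $l$. Either $d=0$, or a comparison of volumes gives $L^l\le(1+2/d)^l$. Hence $d\le2/(L-1)$. Thus $\ker B$ contains a vector $h$ within $l_1$-distance $d$ of a $2p$-sparse vector of norm greater than $1$. It follows that
$$\theta_k(B)\le\frac{d}{1-d}\le\frac{2}{L-3}\le\frac4L.\qquad∎$$

By Corollary 1, no finite number of signs gives $\delta=0$ when $k\ge4$ and $1\le l\le k\ln(n/k)/(16\ln(72C))$.

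We now turn to sufficiency. A sparse matrix $M$ first maps $x$ to a vector $u$ in which the large entries of $x$ affect few coordinates. The signs then determine most of the small coordinates of $u$, with an accuracy proportional to their unknown size. The linear measurements determine the rest. The use of small measurements of a sparse matrix as a first stage is familiar from two-part reconstruction [20].

Three standard ingredients are needed. For $u,w\in\mathbb R^N$, put
$$W(u,w)=\{a\in\mathbb R^N:\ (a^Tu)(a^Tw)<0\}.$$
Each such set is a union of two intersections of two half spaces, so this family has VC dimension $O(N)$. The first ingredient is therefore a case of the $\varepsilon$-net theorem. VC theory was applied to 1-bit sensing in [21].

**Lemma 3** (see [22, 23]). For every Borel probability measure on $\mathbb R^N$ and every $0<\varepsilon\le1/2$, there is a set of $O(N\varepsilon^{-1}\ln(1/\varepsilon))$ vectors that meets each $W(u,w)$ of measure at least $\varepsilon$.

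**Lemma 4.** Let $N=Ks$ with integers $K\ge3$ and $s\ge1$. For $\kappa=400K^2$, there is a matrix $G\in\mathbb R^{6s\times N}$ such that
$$\|G\|_{2\to2}\le1,\qquad\|v\|_2\le\kappa\|Gv\|_2\quad\text{for all $3s$-sparse }v.\tag{14}$$

*Proof.* Put $r=3s$, and let $\Gamma\in\mathbb R^{2r\times N}$ have independent standard Gaussian entries. By the usual Gaussian norm estimate [3], $\|\Gamma\|_{2\to2}\le4\sqrt N$ with probability at least $1-e^{-N}$. For a unit vector $v$, bounding the Gaussian density by its maximum gives
$$\Pr(\|\Gamma v\|_2\le t)\le\frac{(t^2/2)^r}{r!}\le\left(\frac{et^2}{2r}\right)^r.$$
There is a set of at most $(3e\kappa N/r)^r$ unit vectors that approximates every $r$-sparse unit vector within $1/\kappa$. Take $t=8\sqrt N/\kappa$. The probability that some vector of this set has $\|\Gamma v\|_2\le t$ is at most $(96e^2(K/3)^2/\kappa)^r<1/4$. Outside the two exceptional events, $G=\Gamma/(4\sqrt N)$ satisfies (14). ∎

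**Lemma 5.** Let $1\le k\le n$, let $D\ge8$ be an integer, and put $K=\lceil512(6n/k)^{8/D}\rceil$. There is a matrix $M\in\{0,1\}^{DkK\times n}$ with $D$ ones in each column such that
$$\|v_S\|_1\le\frac12\|v_{S^c}\|_1+\frac2D\|Mv\|_1\qquad(v\in\mathbb R^n,\ |S|\le k).\tag{15}$$

*Proof.* By the null space property of lossless expanders ([24]; see [3, Theorem 13.11]), (15) holds whenever any $r\le2k$ columns together meet at least $7Dr/8$ rows.

Divide the rows into $D$ blocks of size $kK$. Independently for each column and each block, place a single one in a uniformly random row of the block. Expose the $rD$ choices made by $r$ given columns one at a time. Each repeats an earlier row with conditional probability at most $r/(kK)$. Hence the expansion condition fails with probability at most
$$\sum_{r=1}^{2k}\left[\frac{en}{r}\left(\frac{256r}{kK}\right)^{D/8}\right]^r.$$
The bracket is nondecreasing in $r$ and is at most $e/12<1/4$ at $r=2k$. The sum is therefore less than $1$. ∎

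The next lemma is the main step of the construction. Its conclusion holds for every vector consistent with the data.

**Lemma 6.** Let $N=Ks$ with integers $K\ge3$ and $s\ge1$, and let $0<\delta<1$. Let $G$ be any matrix with $N$ columns that satisfies (14) for some $\kappa\ge1$. Then there is a matrix $Q$ with
$$O\!\left(NK^2\kappa\ln(K\kappa)\left(\kappa+\ln\frac s\delta\right)\right)\tag{16}$$
rows and the following property. If $\operatorname{sign}(Qu)=\operatorname{sign}(Qu')$ and $Gu=Gu'$, then for some $\mu>0$,
$$\|u-\mu u'\|_1\le\sigma_s(u)_1+\delta\|u\|_1.\tag{17}$$
If in addition $u$ is $s$-sparse, then $u'=u$.

*Proof.* Put $\eta=1/(24K\kappa)$ and $J=\lceil\log_2(s/\delta)\rceil$.

*Step 1. Constructing $Q$.* Let $g$ be a standard Gaussian vector in $\mathbb R^N$, and let $i$ be an independent uniform index in $\{1,\dots,N\}$. The rows of $Q$ are:

(i) the coordinate vectors;

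(ii) the vectors given by Lemma 3 for the law of $g$, with $\varepsilon=\eta/(\pi\kappa)$;

(iii) for each $\rho\in\{1,2^{-1},\dots,2^{-J}\}$, the vectors given by Lemma 3 for the law of $e_i+\rho g$, with $\varepsilon=\eta/(100K)$.

Their number is bounded by (16). By (i), $u$ and $u'$ have the same support. If $u$ is $s$-sparse, then (14) gives $u'=u$. Otherwise we may scale both vectors so that $\|u\|_2=1$, and write $u'=\beta w$ with $\beta>0$ and $\|w\|_2=1$.

No row of $Q$ belongs to $W(u,w)$. The Gaussian measure of this set is the angle between $u$ and $w$ divided by $\pi$. Hence (ii) gives
$$\|u-w\|_2\le\eta/\kappa.\tag{18}$$

*Step 2. Comparing the small coordinates.* The $2s$-th largest magnitude in $u$ is at most $\sigma_s(u)_1/s$. Let $\rho$ be the smallest scale in (iii) that is not less than this magnitude. Then
$$\rho\le\frac{2\sigma_s(u)_1+\delta}{s}.\tag{19}$$
Call an index $i$ *bad* if $|u_i|\le\rho$ and $|u_i-w_i|>\eta\rho$. We claim that, for each bad $i$,
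$$\Pr\big(e_i+\rho g\in W(u,w)\big)\ge\eta/100.\tag{20}$$

Since $W(-u,-w)=W(u,w)$, we may assume $w_i-u_i>\eta\rho$. Put $X=g^Tu$. Then $g^Tw=(1-\chi)X+Z$, where $\chi=\|u-w\|_2^2/2\le\eta^2/2$ and $Z$ is a centered Gaussian variable independent of $X$. Consider the event
$$-\eta/2<u_i/\rho+X<0,\qquad Z\ge0.$$
It confines $X$ to an interval of length $\eta/2$ in $[-2,2]$, where the Gaussian density exceeds $1/20$. Its probability is thus at least $\eta/80$. On this event, $(e_i+\rho g)^Tu<0$, whereas
$$\rho^{-1}(e_i+\rho g)^Tw>-\eta/2+\eta-\eta^2>0.$$
This proves (20).

By (iii) and (20), there are fewer than $s$ bad indices. Let $T$ consist of the bad indices and the positions of the $2s$ largest magnitudes in $u$. Then $|T|\le3s$ and
$$|u_i|\le\rho,\qquad|u_i-w_i|\le\eta\rho\qquad(i\notin T).\tag{21}$$

*Step 3. Using the linear measurements.* Applying (14) to $v_T$ shows that every $v\in\mathbb R^N$ satisfies
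$$\|v\|_2\le\kappa\|Gv\|_2+2\kappa\|v_{T^c}\|_2.\tag{22}$$
There are two cases.

(a) Suppose that $\|Gu\|_2\ge1/(2\kappa)$. From $(1-\beta)Gu=\beta G(w-u)$ and (18), we get $|1-\beta|\le2\eta\beta$. Hence $\beta\le2$ and $|1-\beta|\le4\eta$. By (21), $|u_i-u_i'|\le6\eta\rho$ for $i\notin T$. Applying (22) to $u-u'$ gives
$$\|u-u'\|_1\le\sqrt N\,\|u-u'\|_2\le12\kappa\eta N\rho=s\rho/2.$$
In this case take $\mu=1$.

(b) Suppose that $\|Gu\|_2<1/(2\kappa)$. Applying (22) to $u$ gives $1\le4\kappa\sqrt N\rho$. By (18),
$$\|u-w\|_1\le\sqrt N\,\eta/\kappa\le4\eta N\rho\le s\rho/2.$$
In this case take $\mu=1/\beta$.

In both cases, (17) follows from (19) and $\|u\|_1\ge1$. ∎

**Theorem 3.** Let $1\le k\le n$, $l\ge48k$, and $0<\delta<1$. There is a $(k,44,\delta)$-stable pair $(A,B)$ with $B\in\mathbb R^{l\times n}$ and
$$m=O\big(l\,\Lambda^{448}\ln(l/\delta)\big).$$
The decoder solves two linear programs and normalizes the result. If $x$ is $k$-sparse, the second program returns $x$ itself.

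*Proof.* *Step 1. Constructing $(A,B)$.* Put $D=\lfloor l/(6k)\rfloor$, so that $D\ge8$ and $D\ge l/(7k)$. Take $K$ and $M$ from Lemma 5. Then $K=O(\Lambda^{56})$. Put $s=Dk$ and $N=Ks$. Take $G$ from Lemma 4, and take $Q$ from Lemma 6 with $\delta/32$ in place of $\delta$. Define
$$A=QM,\qquad B=GM.$$
The matrix $B$ has $6s\le l$ rows, and we add zero rows if necessary. By (16), $A$ has $O(sK^8\ln(l/\delta))$ rows, as required.

*Step 2. Decoding.* Let $Q^+$, $Q^-$, and $Q^0$ consist of the rows of $Q$ on which $y$ equals $1$, $-1$, and $0$, respectively. We linearize the sign constraints as in [10, 25] and find a solution $(w,\beta)$ of
$$Q^+w\ge\mathbf 1,\quad Q^-w\le-\mathbf 1,\quad Q^0w=0,\quad Gw=\beta b,\quad\beta\ge1.\tag{23}$$
This system is feasible, since $(\beta Mx,\beta)$ solves it for large $\beta$. Put $u'=w/\beta$, and let $\hat x$ solve
$$\min_z\ 3\|z\|_1+\frac8D\|Mz-u'\|_1.\tag{24}$$
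The output is $\hat x/\|\hat x\|_1$, or $0$ if $\hat x=0$.

*Step 3. Estimating the error.* Let $u=Mx$, let $S$ index the $k$ largest magnitudes in $x$, and put $\sigma=\sigma_k(x)_1$. Since $Mx_S$ is $s$-sparse, $\sigma_s(u)_1\le D\sigma$. Also, $\|u\|_1\le D\|x\|_1$. By (23) and Lemma 6, there is $\mu>0$ with
$$\|u-\mu u'\|_1\le D\left(\sigma+\frac{\delta}{32}\|x\|_1\right).\tag{25}$$
The vector $z=\mu\hat x$ solves (24) with $\mu u'$ in place of $u'$. Put $v=z-x$. We use (15), then the triangle inequality, and finally the optimality of $z$:
$$\begin{aligned}
\|v\|_1&\le3(\|v_{S^c}\|_1-\|v_S\|_1)+\frac8D\|Mv\|_1\\
&\le3(\|z\|_1-\|x\|_1+2\sigma)+\frac8D\big(\|Mz-\mu u'\|_1+\|u-\mu u'\|_1\big)\\
&\le6\sigma+\frac{16}{D}\|u-\mu u'\|_1.
\end{aligned}\tag{26}$$
By (25), $\|v\|_1\le22\sigma+\delta\|x\|_1/2$. If $\hat x\ne0$, then (4) gives (3) with $C=44$. If $\hat x=0$, the error equals $\|v\|_1/\|x\|_1$, and (3) holds as well.

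If $x$ is $k$-sparse, then $u'=u$ by Lemma 6. Taking $\mu=1$ in (26) gives $\hat x=x$. ∎

The necessary and the sufficient conditions together give the result stated in the introduction.

**Corollary 2.** For every $C\ge44$, there are $c_1,C_1>0$ with the following property. If $k\ge4$, $48k\le l\le c_1k\ln(n/k)$, and $0<\delta\le\Lambda^{-1/8}$, then the least $m$ for which a $(k,C,\delta)$-stable pair exists satisfies (5).

*Proof.* The upper bound is Theorem 3. For the lower bound, put $\theta=6\Lambda^{-1/16}$, which is admissible in Theorem 2 by Lemma 2. We have $\Lambda\ge e^{1/c_1}$, so $C\theta+\delta\le2C\theta\le c$ when $c_1$ is small. Moreover, $C\theta/\delta\ge\delta^{-1/2}$. Substituting these estimates into (13) completes the proof. ∎

In this range, $l\ln(l/\delta)=O(k\ln^2n\,\ln(1/\delta))$, which gives the form stated in the abstract. When the number of signs is prescribed instead, the required number of linear measurements can be determined up to a constant factor.

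**Corollary 3.** For every $C\ge44$, there is $C_2>0$ with the following property. Let $4\le k\le n$, $m\ge2k$, and $0<\delta\le(k/m)^2$, and suppose that
$$Y:=\frac{m}{k\ln(1/\delta)}\ge C_2\ln^3n.$$
Then the least $l$ for which a $(k,C,\delta)$-stable pair exists is, up to absolute constant factors,
$$k+\frac{k\ln(n/k)}{\ln Y}.$$

*Proof.* Note that $\ln(1/\delta)>1$ and $\delta\le Y^{-2}$.

For $l=\lceil2000k(1+\ln(n/k)/\ln Y)\rceil$, we have $\Lambda^{448}\le Y^{1/4}$. Theorem 3 then uses $O(kY^{1/4}\ln^2n\,\ln(1/\delta))$ signs, which is at most $m$ when $C_2$ is large.

Conversely, suppose that a stable pair has $C\theta_k(B)\le Y^{-2}$. Apply Theorem 2 with $C\theta=Y^{-2}$, and use
$$\ln(1/\delta)\le4\ln Y\cdot\ln(2+Y^{-2}/\delta).$$
The result is $Y/\ln Y\le8c^{-1}\ln k$, which is false for large $C_2$. Hence $C\theta_k(B)>Y^{-2}$. In particular, any $\lfloor k/2\rfloor$ columns of $B$ are independent, so $l\ge\lfloor k/2\rfloor$. Lemma 2 also gives $\Lambda^{1/16}\le6CY^2\le Y^3$, that is, $l\ge k\ln(n/k)/(48\ln Y)$. ∎

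The next example shows that the powers of $k$, $\theta$, and $\ln(1/\delta)$ in Theorem 2 cannot be improved.

**Example 1.** Let $k$ be even, let $n=6k$, and let $t>0$ be sufficiently small. Let $h$ have $k/2$ entries equal to $1$ and all other entries equal to $t$. Let the rows of $B$ form an orthonormal basis of $h^\perp$. Then $\theta_k(B)=11t/(1+11t)$. For a unit vector $v$ supported on a set $T$ with $|T|\le3k$,
$$\|Bv\|_2^2\ge\frac{\|h_{T^c}\|_2^2}{\|h\|_2^2}\ge\frac{t^2}{2}.$$
Apply Lemma 6 with $G=B$, $s=k$, $K=6$, $\kappa=2/t$, and $\delta/2$ in place of $\delta$. By (4), the pair $(Q,B)$ is $(k,2,\delta)$-stable. For $\delta\le\min\{1/k,e^{-1/t}\}$, it uses
$$O\left(\frac kt\,\ln\frac1t\,\ln\frac1\delta\right)$$
signs. This exceeds the lower bound (13) by a factor of only $O(\ln k\,\ln(1/t))$.

**Remark 1.** The lower bounds also apply to the usual Euclidean criterion. Suppose that a decoder always returns a vector $z$ with
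$$\|x'-z\|_2\le\frac{C\sigma_k(x')_1}{\sqrt k}+\delta,\qquad x'=\frac{x}{\|x\|_2}.$$
If $T$ indexes the $k$ largest magnitudes in $z$, then $\|x'-z_T\|_1\le\sigma_k(x')_1+3\sqrt k\,\|x'-z\|_2$. By (4) and $\|x'\|_1\ge1$, the pair is $(k,\,6C+2,\,6\sqrt k\,\delta)$-stable.

## 4. Conclusions

We have studied how far signs can compensate for missing linear measurements in the noiseless form of model (2). In the range of Corollary 2, they cannot remove the error floor, but they can make it decay exponentially without feedback. The number of signs per halving of the floor is $k(n/k)^{\Theta(k/l)}$, up to logarithmic factors.

Three questions remain open. The true exponent of $\Lambda$ in (5) is not known. We do not know whether the factor $\ln(200j)$ in Theorem 1 is needed. Finally, the matrices in Theorem 3 are obtained by random choice and the signs are assumed to be exact, so explicit constructions and tolerance to sign errors would be of interest.
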